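# k-Clustering with Fair Outliers: Constant Cost with Optimal Outlier Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-clustering with fair outliers, the input is divided into $c$ colors, and each color has its own budget of points that may be discarded. When $c$ is part of the input, any approximation algorithm must exceed these budgets, unless P = NP. Known algorithms exceed them by a factor $3k+2$, or, for k-median, by a factor of at least $c$.

We give a deterministic polynomial-time algorithm that opens at most $k$ centers, has constant approximation ratio, and exceeds each budget by a factor of at most $\min\{k+1,\ (1+o(1))\ln c/\ln\ln c\}$. The ratio is $3+\epsilon$ for k-median, $25+\epsilon$ for metric k-means, and $9+\epsilon$ for Euclidean k-means. Unless P = NP, the dependence on $c$ is optimal, including its leading constant. The algorithm is a local search in which distant points are discounted according to their rank within their color.

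**Keywords:** clustering; outliers; fairness; k-median; k-means; local search.

## 1 Introduction

Discarding outliers protects a clustering from noise, but the discarded points may all come from one part of the population. To prevent this, Almanza, Epasto, Panconesi and Re [2] introduced *k-clustering with fair outliers*. Every point has one of $c$ colors, and $z_a$ points of each color $a$ may be discarded. The task is to choose $k$ centers that minimize the sum of the $p$-th powers of the distances of the remaining points. The cases $p=1$ and $p=2$ are k-median and k-means.

Deciding whether the optimum is zero is already NP-hard [2]. One therefore looks for an $(\alpha,\beta)$-approximation, which discards $\beta z_a$ points of each color and costs at most $\alpha$ times the optimum for the original budgets. The *violation* $\beta$ limits the range in which such a guarantee is useful. For example, if one percent of each color may be discarded, then a violation of $3k+2$ permits discarding the whole input as soon as $k\ge33$.

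In this paper, we determine the best violation achievable in polynomial time as a function of $c$, and we attain it with constant $\alpha$. The table compares our result with the earlier guarantees for arbitrary inputs. Here $\alpha_0\ge1$ is the ratio of an algorithm for the problem without outliers, $\gamma>0$ is a parameter, and arbitrarily small additive terms in the ratios are omitted.

| | k-median | metric k-means | Euclidean k-means | violation |
|---|---|---|---|---|
| Almanza et al. [2] | $6\alpha_0$ | $26\alpha_0$ | $26\alpha_0$ | $3k+2$ |
| Dabas et al. [9] | $4(1+c/\gamma)$ | – | – | $c+\gamma$ |
| This paper | $3$ | $25$ | $9$ | $\min\{k+1,\ (1+o(1))\frac{\ln c}{\ln\ln c}\}$ |

The same violation holds for every fixed $p\ge1$, with a ratio depending only on $p$. Our three ratios are those of the standard analyses of local search *without* outliers [3, 14, 18]. We complement the algorithm by showing that violation $(1-\epsilon)\ln c/\ln\ln c$ is NP-hard to achieve with any finite ratio.

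Our algorithm, SoftRank, orders the points of each color from farthest to nearest and gives them weights that grow geometrically, in blocks of $z_a$, until they reach one. Faster growth means a smaller violation, but it also makes closing a center more expensive. We show that this expense can be recovered if points in dense regions always pay their full cost. The right notion of density depends on the unknown optimal cost of each color, and we cannot guess $c$ such costs at once. SoftRank instead adjusts its $c$ density scales over $4c$ rounds, and we prove that at least one round succeeds.

The result has three limitations. The $o(1)$ term depends on $p$ and $\epsilon$, so for few colors the violation of [9] can be smaller. Our ratio improves on that of [2] for all $1\le p\le2$, but for large $p$ only the violation improves. Finally, the degree of the running time depends on $p$ and $\epsilon$, and we make no empirical claims.

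**Road map.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the lower bound. Section 5 presents SoftRank, and Section 6 treats small $k$ and states the combined result. Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

**k-clustering in metric spaces.** Arya et al. [3] proved that multi-swap local search is a $(3+\epsilon)$-approximation for k-median. Kanungo et al. [18] obtained $9+\epsilon$ for Euclidean k-means. Gupta and Tangwongsan [14] simplified the analysis and extended it to general $p$. Our test swaps are theirs, and our Euclidean bound uses the centroid argument of [18].

**Clustering with outliers.** For a single color, Charikar et al. [7] gave a bi-criteria algorithm. Chen [8] and Krishnaswamy, Li and Sandeep [19] gave constant approximations without violation. Plain local search has unbounded locality gap in the presence of outliers [12], which is one reason to change the objective. Im et al. [16] used points with many close neighbors, called *heavy*, to identify safe inliers. Almanza et al. [2] applied this idea to each color, and we borrow it as well.

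**Fairness of outlier removal.** The closest results are the two in the table. The algorithm of [2] filters each color separately. It also achieves violation $2$ when every optimal cluster has at least $3z_a$ points of every color $a$, an assumption we do not make. Dabas, Khuller and Rivkin [9] reduce the problem to k-median with penalties. Agrawal et al. [1] avoid violation, in time exponential in $k$ and in the total number of outliers.

**Min-max objectives.** The quantity $\log c/\log\log c$ is familiar from problems that minimize a maximum over $c$ groups, such as min-max selecting items [11] and socially fair clustering [20]. In those results it multiplies the cost, whereas we need a constant factor on the total cost. Exponential potentials are a standard tool for min-max load problems [4]. The hardness result of Bhattacharya et al. [5] for robust k-median is discussed in Section 4.

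## 3 Preliminaries

The input is a multiset $X$ of points and a finite set $F$ of candidate centers in a metric space with distance $d$. Taking $F=X$ gives the metric setting of [2]. The points are partitioned into nonempty color classes $X_a$, $a\in\mathcal A$, where $|\mathcal A|=c$. Each color has an integer budget $z_a\ge0$. We write $n=|X|+|F|$ and $B_a(x,r)=\{y\in X_a: d(x,y)\le r\}$. The exponent $p\ge1$ is fixed.

A solution $C$ is a list of $k$ candidates, with repetitions allowed. Its cost $f_{\beta\boldsymbol z}(C)$ is the sum of $d(x,C)^p$ after the $\min\{|X_a|,\lfloor\beta z_a\rfloor\}$ farthest points of each color $a$ have been removed. We fix a solution $C^*$ minimizing $f_{\boldsymbol z}$, together with its outliers. Its cost is $OPT=\sum_a OPT_a$, where $OPT_a$ is the contribution of color $a$. A solution is $(\alpha,\beta)$-approximate if $f_{\beta\boldsymbol z}(C)\le\alpha\, OPT$.

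Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances between $X$ and $F$. If there are none, every solution is optimal. Polynomial time means a number of arithmetic operations polynomial in $n$ and $\log(d_{\max}/d_{\min})$.

Our ratio $\kappa_p$ is defined by
$$\varphi(1/\kappa_p)=2,\qquad\text{where }\ \varphi(y)=y+(1+2y^{1/p})^p .$$
The function $\varphi$ is continuous and strictly increasing. We have $\kappa_1=3$ and $\kappa_2=25$. Evaluating $\varphi$ at $3^{-p}$, $(4p)^{-p}$ and $5^{-p}$ shows that $3^p\le\kappa_p\le(4p)^p$, and that $\kappa_p\le5^p$ for $p\le2$.

## 4 Lower Bounds

Bhattacharya et al. [5] construct uniform metrics with $c$ groups of clients on which it is hard to tell whether $k$ centers can miss at most one client per group, or must miss $\Omega(\log c/\log\log c)$ clients of some group. Setting $z_a=1$ shows that a violation of this order is necessary, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. To show that our algorithm also has the right leading constant, we prove the following statement in Appendix D.

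**Theorem 4.1.** *Fix $p\ge1$ and $\epsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm achieves a finite approximation ratio with violation $(1-\epsilon)\ln c/\ln\ln c$ for all sufficiently large $c$. This holds on the real line, with all colors of equal size and all $z_a=1$.*

In particular, the bound applies to budgets that satisfy demographic parity.

## 5 SoftRank: Local Search with Fair Outliers

### 5.1 The algorithm

The algorithm has an integer parameter $m\ge2$, which will depend only on $p$ and $\epsilon$. Let $b=\max\{2,\lceil\ln c/(\ln\ln c)^2\rceil\}$ if $c\ge16$, and $b=2$ otherwise. Set
$$\ell=(m+1)(bm^2+1),\qquad \beta=\ell+1+\lceil\log_b(cm^2)\rceil. \tag{1}$$
For fixed $m$ and $c\to\infty$, we have $\ell=o(\ln c/\ln\ln c)$ and $\ln b=(1-o(1))\ln\ln c$. Hence $\beta=(1+o(1))\ln c/\ln\ln c$.

The algorithm tries estimates $\Gamma$ of $OPT$. For each estimate it maintains a number $\theta_a\ge0$ for every color in $\mathcal A^+=\{a:z_a\ge1\}$.

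**Heavy points.** For $a\in\mathcal A^+$, put $r_a=(\theta_a/z_a)^{1/p}$. A point $x\in X_a$ is *heavy* if $|B_a(x,2r_a)|\ge(m+1)z_a$, and *light* otherwise. Points of colors with $z_a=0$ are all heavy. We divide $X$ into *classes*: $L_0$ contains all heavy points, and $L_a$ contains the light points of color $a\in\mathcal A^+$.

**The potential.** Each class $q$ has a cap $R_q$ and nondecreasing weights $w_q(1),w_q(2),\dots$. For the heavy class, $R_0=\infty$ and $w_0\equiv1$. For $a\in\mathcal A^+$,
$$R_a=m\Gamma/z_a,\qquad w_a(i)=\min\{1,\ b^{\lceil i/z_a\rceil-\beta}\}.$$
Given a nonnegative vector $u=(u_x)_{x\in X}$, rank the points of each class by decreasing $u_x$, starting from rank $1$. Let $\psi_q(N)=\sum_{i\le N}w_q(i)$ and $N_q(u,t)=|\{x\in L_q:u_x^p>t\}|$. Define
$$\Phi(u)=\sum_q\sum_{x\in L_q}w_q(\operatorname{rank}x)\min\{u_x^p,R_q\}=\sum_q\int_0^{R_q}\psi_q(N_q(u,t))\,dt. \tag{2}$$
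For a solution $C$, we write $\Phi(C)=\Phi(s)$, where $s_x=d(x,C)$.

**Adjusting the radii.** Let $e_a(N)=\psi_a(N+z_a)-\psi_a(N)$. The *pressure* of color $a\in\mathcal A^+$ at $C$ is
$$P_a=\int_0^{R_a}e_a(N_a(s,t))\,dt,$$
and $P=\sum_aP_a$. Thus $P_a$ is the increase in $\Phi$ caused by adding $z_a$ very distant points to $L_a$. Both $\Phi$ and $P_a$ can be computed by sorting. Each round divides a fixed increment among the $\theta_a$ in proportion to the pressures.

> **Algorithm 1: SoftRank**
>
> For each $\Gamma\in\{2^id_{\min}^p: i\ge0\}$ with $\Gamma\le2nd_{\max}^p$:
>
> 1. Set all $\theta_a$ to $0$, and let $C$ be any solution.
> 2. Repeat the following round $4c$ times.
>    - Compute the classes from the current $\theta_a$.
>    - While replacing at most $m$ entries of $C$ can lower $\Phi(C)$ by at least $(\Phi(C)+\Gamma)/(mk)$, make such a replacement.
>    - Record $C$ and compute its pressures.
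>    - If $P>0$, increase each $\theta_a$ by $\frac{\Gamma}{cm}\cdot\frac{P_a}{P}$.
>
> Return the recorded solution that minimizes $f_{\beta\boldsymbol z}$.

### 5.2 Theoretical guarantees

The following theorems are proved in Appendices A and B. In both, $\beta$ is given by (1).

**Theorem 5.1.** *Fix $p\ge1$ and $\epsilon\in(0,1)$. If $m$ is large enough in terms of $p$ and $\epsilon$, then SoftRank returns a $(\kappa_p+\epsilon,\beta)$-approximate solution.*

**Theorem 5.2.** *Let $p=2$ and $X\subseteq\mathbb R^D$, and let $F$ consist of all averages of $m$ input points, with repetitions allowed. If $m$ is large enough in terms of $\epsilon$, then SoftRank returns a $(9+\epsilon,\beta)$-approximate solution with respect to the optimum over arbitrary centers in $\mathbb R^D$.*

**Running time.** Each replacement multiplies $\Phi+\Gamma$ by at most $1-1/(mk)$. This quantity always lies between $d_{\min}^p$ and $3nd_{\max}^p$, so a round makes polynomially many replacements. Each replacement is found in time $n^{O(m)}$. The numbers of rounds and of estimates are also polynomial.

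## 6 Few Centers

If $k<\beta$, then $k=O(\log n/\log\log n)$, because $c\le n$. In this range, a greedy selection of $O(k\log n)$ centers followed by exhaustive search gives a smaller violation. Appendix C proves the following.

**Theorem 6.1.** *For fixed $p\ge1$ and $\epsilon\in(0,1)$, a $(3^p+\epsilon,2)$-approximate solution can be computed deterministically in time $O(\log n)^k$ times a polynomial.*

We use Theorem 6.1 when $k<\beta$, where its running time is polynomial, and SoftRank when $k\ge\beta$. In both cases the violation is at most $\min\{k+1,\beta\}$. Recall that $3^p\le\kappa_p$. In Euclidean space, restricting centers to the set $F$ of Theorem 5.2 loses a factor of at most $1+1/m$ (Appendix B). We obtain our main result.

**Theorem 6.2.** *For fixed $p\ge1$ and $\epsilon>0$, k-clustering with fair outliers, with any number $c$ of colors, has a deterministic polynomial-time*
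$$\Big(\kappa_p+\epsilon,\ \min\Big\{k+1,\ (1+o(1))\frac{\ln c}{\ln\ln c}\Big\}\Big)\text{-approximation}.$$
*For Euclidean k-means, the ratio can be taken to be $9+\epsilon$.*

## 7 Conclusions

As a function of the number of colors, the violation needed for any finite approximation is asymptotically $\ln c/\ln\ln c$. At that violation, the classical local search ratios are already attainable. It remains open whether the best ratios for clustering without outliers can be matched at this violation, and whether the violation can be achieved in near-linear time.

## A SoftRank: Analysis

Fix an estimate $\Gamma\ge OPT$. At all times, $\sum_a\theta_a\le4\Gamma/m$. In Lemmas A.1–A.4 we also fix a round. We let $C$ be its recorded solution, $s_x=d(x,C)$ and $\Phi=\Phi(s)$. The $\theta_a$ have their values from the start of the round.

We use two consequences of the weights being nondecreasing. First, each $\psi_q$ is convex and nondecreasing on the nonnegative integers. Second, $\Phi$ has the following *reranking property*: replacing the ranks in (2) by any positive integers that are distinct within each class gives an upper bound on $\Phi(u)$. Indeed, for each $t<R_q$, the $N_q(u,t)$ points above level $t$ then have total weight at least $\psi_q(N_q(u,t))$.

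**Lemma A.1.** *If $\Phi<m\Gamma$, then for each $a\in\mathcal A^+$ fewer than $\beta z_a$ points of $L_a$ have $s_x^p\ge R_a$. Moreover, $f_{\beta\boldsymbol z}(C)\le\Phi$.*

*Proof.* The ranks $(\beta-1)z_a+1,\dots,\beta z_a$ have weight one. If the first claim failed, they alone would contribute $z_aR_a=m\Gamma$. For the second claim, discard the points of each $L_a$ with rank at most $\beta z_a$. Every remaining point contributes exactly $s_x^p$ to $\Phi$. Discarding the farthest points of each color instead is at least as good. ∎

**Test swaps.** A *comparison* consists of a solution $(y_1,\dots,y_k)$, an index $j(x)\in[k]$ for every point $x$, and a map $\eta$ from $[k]$ to the entries of $C$. Given a comparison, we construct weighted swaps as in [3, 14].

Call an entry of $C$ *free* if it is not in the image of $\eta$. For each non-free entry, with $g$ preimages, form a group consisting of that entry, its $g$ preimages and $g-1$ free entries. There are exactly enough free entries to make the groups disjoint.

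- If $g\le m$, swap the group's $g$ entries for its $g$ centers $y_j$, with weight $1$.
- If $g>m$, swap each free entry of the group individually for each of the group's centers $y_j$, with weight $1/(g-1)$.

Write $\mu_\sigma$ for the weight of swap $\sigma$. Each $y_j$ is added with total weight exactly $1$, so $\sum_\sigma\mu_\sigma\le k$. Each entry of $C$ is removed with total weight at most $1+1/m$. For every $j$, every swap adds $y_j$ or keeps $\eta(j)$.

Define
$$u^-_x=\min\{s_x,\ d(x,y_{j(x)})\},\qquad u^+_x=\max\{d(x,y_{j(x)}),\ d(x,\eta(j(x)))\}.$$
Then $u^-\le s\le u^+$, and after any test swap $x$ has a center within distance $u_x^+$.

For a class $q$ and a level $t$, let $N=N_q(s,t)$. Let $G_\sigma$ count the points $x\in L_q$ for which $\sigma$ adds $y_{j(x)}$ and $(u_x^-)^p\le t<s_x^p$. Define the nonnegative *gains*
$$g_q(t)=\sum_\sigma\mu_\sigma\big[\psi_q(N)-\psi_q(N-G_\sigma)\big],\qquad \mathcal G_q=\int_0^{R_q}g_q(t)\,dt,\qquad \mathcal G=\sum_q\mathcal G_q.$$

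**Lemma A.2.** *For every comparison,*
$$\Phi-\Phi(u^-)\ \le\ \mathcal G\ \le\ (1+1/m)\,\Phi(u^+)-\Phi+\Gamma/m.$$

*Proof.* Fix $q$ and $t$. Write $\psi=\psi_q$, $G=N-N_q(u^-,t)$ and $H=N_q(u^+,t)-N$.

We have $G_\sigma\le G$ and $\sum_\sigma\mu_\sigma G_\sigma=G$. The function $\chi(i)=\psi(N)-\psi(N-i)$ is concave, and $\chi(0)=0$. Thus $\chi(G_\sigma)\ge(G_\sigma/G)\chi(G)$ whenever $G>0$, and in all cases $g_q(t)\ge\psi(N)-\psi(N-G)$. Integrating and summing over classes gives the first inequality.

For the second, assign each point to a nearest entry of $C$. Let $H_\sigma$ count the points of $L_q$ whose entry is removed by $\sigma$ and that satisfy $s_x^p\le t<(u_x^+)^p$. Then $H_\sigma\le H$ and $\sum_\sigma\mu_\sigma H_\sigma\le(1+1/m)H$. After the swap, at most $N-G_\sigma+H_\sigma$ points of $L_q$ lie above level $t$. By convexity,
$$\psi(N-G_\sigma+H_\sigma)-\psi(N)\le-\chi(G_\sigma)+\psi(N+H_\sigma)-\psi(N),$$
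and
$$\sum_\sigma\mu_\sigma\big[\psi(N+H_\sigma)-\psi(N)\big]\le(1+1/m)\big[\psi(N+H)-\psi(N)\big].$$
So the weighted sum of the changes in potential is at most $-\mathcal G+(1+1/m)(\Phi(u^+)-\Phi)$. By the stopping rule, this sum is at least $-(\Phi+\Gamma)/m$. Rearranging finishes the proof. ∎

For the rest of this appendix, the comparison is as follows. The solution is $C^*$, the center $y_{j(x)}$ is nearest to $x$ in $C^*$, and $\eta(j)$ is nearest to $y_j$ in $C$. Put $o_x=d(x,C^*)$. Since $d(y_{j(x)},C)\le o_x+s_x$, we have
$$u^-_x\le o_x,\qquad u^+_x\le s_x+2o_x. \tag{3}$$

Let $I$ consist of the inliers of $C^*$ and all heavy points, and let $W=\sum_{x\in I}o_x^p$. We define *shifted weights* $\lambda_x\in(0,1]$ by reranking each class $L_a$. The at most $z_a$ points of $L_a\setminus I$ receive distinct ranks in $[z_a]$. A point of $L_a\cap I$ with rank $i$ under $s$ receives rank $i+z_a$. Let $\lambda_x$ be the weight of the new rank, and let $\lambda_x=1$ for heavy points.

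**Lemma A.3.** *We have*
$$W\le OPT+5\cdot3^p\,\Gamma/m,\qquad \Phi(u^-)\le W+\Gamma/m,\qquad \Phi(u^+)\le\big((\Phi+P)^{1/p}+2W^{1/p}\big)^p.$$

*Proof.* Let $x\in X_a$ be a heavy outlier of $C^*$. The ball $B_a(x,2r_a)$ contains at least $mz_a$ inliers, and one of them costs at most $OPT_a/(mz_a)$. Hence
$$o_x^p\le\Big(2r_a+\big(OPT_a/(mz_a)\big)^{1/p}\Big)^p\le3^p(\theta_a+OPT_a/m)/z_a .$$
Color $a$ has at most $z_a$ such points. Summing over colors gives the first bound.

By (3) and the reranking property, $\Phi(u^-)\le W+\sum_a\psi_a(z_a)R_a\le W+cm\Gamma b^{1-\beta}$. By (1), the last term is at most $\Gamma/m$.

For the third bound, define $\bar s$ and $\bar o$ as follows. If $x\in L_q\cap I$, let $\bar s_x=\min\{s_x,R_q^{1/p}\}$ and $\bar o_x=o_x$. If $x\in L_a\setminus I$, let $\bar s_x=R_a^{1/p}$ and $\bar o_x=0$. For $t<R_a$, the points of $L_a$ with $\bar s_x^p>t$ have distinct shifted ranks, each at most $N_a(s,t)+z_a$. Their total weight is therefore at most $\psi_a(N_a(s,t)+z_a)$. Integrating, and adding the heavy class, we get
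$$\sum_x\lambda_x\bar s_x^p\le\Phi+P. \tag{4}$$
By (3) and the reranking property, $\Phi(u^+)\le\sum_x\lambda_x(\bar s_x+2\bar o_x)^p$. The claim follows from Minkowski's inequality, (4) and $\sum_x\lambda_x\bar o_x^p\le W$. ∎

It remains to find a round in which $P$ is small. Call a color $a\in\mathcal A^+$ *settled* if $\theta_a\ge OPT_a/m$.

**Lemma A.4.** *If $a$ is settled, then $P_a\le\theta_a+\Gamma/(cm)+\mathcal G_a/m$.*

*Proof.* Write $z=z_a$, and call $x\in X_a$ *close* if $o_x\le r_a$. An inlier that is not close costs more than $OPT_a/(mz)$. Counting the outliers too, at most $(m+1)z$ points of $X_a$ are not close. Close points with the same index $j(x)$ are within distance $2r_a$ of each other. So each index has fewer than $(m+1)z$ close light points of color $a$.

We split the integral defining $P_a$ into three parts, writing $N=N_a(s,t)$.

*Levels $t<r_a^p$.* Since $e_a(N)\le z$, these contribute at most $zr_a^p=\theta_a$.

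*Levels with $N<\ell z$.* Here $e_a(N)\le zb^{\ell+1-\beta}\le z/(cm^2)$. These contribute at most $R_az/(cm^2)=\Gamma/(cm)$.

*Levels with $t\ge r_a^p$ and $N\ge\ell z$.* Let $G'_\sigma$ be the number of close points counted by $G_\sigma$. A swap adds at most $m$ centers, so $G'_\sigma\le m(m+1)z$. Every close light point above level $t$ is counted whenever its center $y_{j(x)}$ is added. Therefore
$$\sum_\sigma\mu_\sigma G'_\sigma\ge N-(m+1)z\ge(m+1)bm^2z.$$
The function $\chi(i)=\psi_a(N)-\psi_a(N-i)$ is concave and nondecreasing, with $\chi(0)=0$. Hence
$$\chi(G_\sigma)\ge\min\{1,G'_\sigma/z\}\,\chi(z)\ge\frac{G'_\sigma}{m(m+1)z}\,\chi(z).$$
It follows that $g_a(t)\ge bm\,\chi(z)$. Since $w_a(i+z)\le b\,w_a(i)$, we also have $e_a(N)\le b\,\chi(z)$. So $e_a(N)\le g_a(t)/m$, and these levels contribute at most $\mathcal G_a/m$. ∎

Call a round *good* if the settled colors have total pressure at least $P/2$.

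**Lemma A.5.** *At least one of the $4c$ rounds is good.*

*Proof.* Suppose not. Then in each round the unsettled colors receive more than $\Gamma/(2cm)$, and so more than $2\Gamma/m$ over all rounds. However, color $a$ receives at most $OPT_a/m+\Gamma/(cm)$ over the rounds that it starts unsettled. These bounds sum to at most $2\Gamma/m$, a contradiction. ∎

**Proof of Theorem 5.1.** Consider a good round. Summing Lemma A.4 over the settled colors gives $P\le(10\Gamma+2\mathcal G)/m$. Lemmas A.2 and A.3 give $\mathcal G=O_p(\Phi+P+\Gamma)$. So, once $m$ is large enough in terms of $p$,
$$P=O_p\big((\Phi+\Gamma)/m\big). \tag{5}$$
The same two lemmas give
$$2\Phi\le W+(1+1/m)\big((\Phi+P)^{1/p}+2W^{1/p}\big)^p+2\Gamma/m. \tag{6}$$
Let $\delta=\epsilon/2$. We claim that, for large $m$,
$$\Phi\le\kappa_p\,OPT+\delta\,\Gamma. \tag{7}$$
If not, then $\Gamma/\Phi\le1/\delta$ and $OPT/\Phi\le1/(\kappa_p+\delta)$. Divide (6) by $\Phi$, and apply (5) and the bound on $W$. The result is
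$$2\le\varphi\big(1/(\kappa_p+\delta)\big)+\xi,$$
where $\xi$ depends only on $p,\delta,m$ and tends to $0$ as $m\to\infty$. Since $\varphi(1/(\kappa_p+\delta))<2$, this is impossible for large $m$. This proves (7).

Take also $m>\kappa_p+1$. Then $\Phi<m\Gamma$, and Lemma A.1 gives $f_{\beta\boldsymbol z}(C)\le\kappa_pOPT+\delta\Gamma$.

If $OPT>0$, one of the estimates satisfies $OPT\le\Gamma\le2\,OPT$, and the cost is at most $(\kappa_p+\epsilon)OPT$. If $OPT=0$, the estimate $\Gamma=d_{\min}^p$ gives a cost below $d_{\min}^p$, and hence cost zero. ∎

## B Euclidean k-means: Analysis

We use two standard facts. If a set of points has positive weights $\lambda_x$ and weighted mean $\bar y$, then for every $y$,
$$\sum_x\lambda_x\|x-y\|^2=\sum_x\lambda_x\big(\|x-\bar y\|^2+\|\bar y-y\|^2\big). \tag{8}$$
If $y$ is the average of $m$ independent draws made proportionally to the weights, then the expectation of (8) is $(1+1/m)\sum_x\lambda_x\|x-\bar y\|^2$, as in [17]. Some $y\in F$ does at least this well. In particular, restricting centers to $F$ increases the optimum by a factor of at most $1+1/m$. Below, $OPT$ is the optimum over $F$.

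**Proof of Theorem 5.2.** Take $\Gamma\ge OPT$ and a good round. By (5) and (7), for large $m$ we have $\Phi\le26\Gamma<m\Gamma$ and $P=O(\Gamma/m)$. We keep $I$, $W$, $\lambda$ and the indices $j(x)$ from Appendix A, and apply Lemma A.2 to a new comparison.

We first set aside the points affected by the caps. Let $N_a$ be the number of points of $L_a$ with $s_x^2\ge R_a$. Let $U_a$ consist of these points together with $L_a\setminus I$. By Lemma A.1, $N_a<\beta z_a$. Since $w_a(i-z_a)=w_a(i)/b$ for $z_a<i\le\beta z_a$, summing a geometric series gives $\psi_a(N_a)\le2e_a(N_a)$. The function $e_a$ is nondecreasing, so $P_a\ge R_ae_a(N_a)$. Therefore
$$\sum_{x\in U_a}\lambda_xR_a\le R_a\psi_a(N_a+z_a)\le3R_ae_a(N_a)\le3P_a. \tag{9}$$

Let $I'=X\setminus\bigcup_aU_a$, which is a subset of $I$. Let $\bar y_j$ be the $\lambda$-weighted mean of $\{x\in I':j(x)=j\}$, or an arbitrary point if this set is empty. Put $v_x=\|x-\bar y_{j(x)}\|$. By (8) and (4),
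$$\sum_{x\in I'}\lambda_xv_x^2\le W,\qquad \sum_{x\in I'}\lambda_xs_x^2\le\Phi+P.$$
Choose $y_j\in F$ such that $\sum_{x\in I'}\lambda_x\|x-y_{j(x)}\|^2\le(1+1/m)W$. Let $\eta(j)$ be an entry of $C$ nearest to $\bar y_j$. Then $\|\bar y_{j(x)}-\eta(j(x))\|\le v_x+s_x$. By (8) and Minkowski's inequality,
$$\sum_{x\in I'}\lambda_x\|x-\eta(j(x))\|^2\le W+\big(\sqrt W+\sqrt{\Phi+P}\big)^2 .$$
Since $s_x\le\|x-\eta(j(x))\|$, the vectors of this comparison satisfy
$$(u_x^-)^2+(u_x^+)^2\le\|x-y_{j(x)}\|^2+\|x-\eta(j(x))\|^2.$$
The reranking property and (9) now give
$$\Phi(u^-)+\Phi(u^+)\le6P+(2+1/m)W+\big(\sqrt W+\sqrt{\Phi+P}\big)^2 .$$
By Lemma A.2, $2\Phi\le(1+1/m)(\Phi(u^-)+\Phi(u^+))+\Gamma/m$. Substituting the bounds on $W$ and $P$, we obtain
$$2\Phi\le2\,OPT+\big(\sqrt{OPT}+\sqrt\Phi\big)^2+O(\Gamma/\sqrt m).$$
Equivalently, $(\sqrt\Phi-\sqrt{OPT})^2\le4\,OPT+O(\Gamma/\sqrt m)$. Thus $\Phi\le9\,OPT+O(m^{-1/4})\Gamma$. We apply Lemma A.1 and choose $\Gamma$ as in the proof of Theorem 5.1. ∎

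## C Few Centers: Analysis

We combine the usual greedy argument for supermodular minimization (see [15]) with a standard search over subsets of a larger solution (see [13, Lemma A.1]).

**Proof of Theorem 6.1.** Try the same estimates as SoftRank, and consider one with $\Gamma\ge OPT$. For a list $S$ of candidates, let $N_a(S,t)=|\{x\in X_a:d(x,S)^p>t\}|$, where $d(x,\emptyset)=\infty$. Define
$$\Psi(S)=\sum_a\int_0^{2\Gamma}\max\{0,\ N_a(S,t)-z_a\}\,dt.$$
This is $f_{\boldsymbol z}(S)$ with every term capped at $2\Gamma$. Hence $\Psi(\emptyset)\le2n\Gamma$ and $\Psi(C^*)\le OPT$.

Consider adding each center of $C^*$ to $S$ separately. For fixed $a$ and $t$, each addition lowers $N_a(S,t)$ by at most $G=N_a(S,t)-N_a(S\cup C^*,t)$, and these $k$ decreases sum to at least $G$. The integrand is convex and nondecreasing in the count. As in the first part of Lemma A.2, the $k$ decreases in $\Psi$ therefore sum to at least $\Psi(S)-\Psi(S\cup C^*)\ge\Psi(S)-OPT$.

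Starting from the empty list, add the best candidate $T=k\lceil\ln(2nm)\rceil$ times. While $\Psi(S)-OPT$ is positive, each step multiplies it by at most $1-1/k$. At the end, $\Psi(S)\le OPT+\Gamma/m<2\Gamma$. No term reaches the cap, so $f_{\boldsymbol z}(S)=\Psi(S)$.

Replace each center of $C^*$ by a nearest entry of $S$. As in (3), the resulting solution $C$ has $d(x,C)\le d(x,S)+2d(x,C^*)$. Discard the outliers of both $S$ and $C^*$. Minkowski's inequality gives $f_{2\boldsymbol z}(C)\le3^p(OPT+\Gamma/m)$.

Trying all $\binom Tk=O(\log n)^k$ sublists finds a solution at least as good. We take $m\ge2\cdot3^p/\epsilon$ and choose $\Gamma$ as in the proof of Theorem 5.1. ∎

## D The Lower Bound: Analysis

A Label Cover instance is a bipartite multigraph $(V,E)$ with an alphabet $\Sigma$ and, for each edge, a set of accepted labelings of its two endpoints. Dinur and Steurer [10, Corollary 1.4] prove the following for every constant $\gamma>0$. On instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish the case in which some labeling satisfies all edges from the case in which none satisfies more than a $(\log N)^{-\gamma}$ fraction.

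We use unweighted instances with $|V|,|E|,|\Sigma|\le N$ and soundness $(\ln N)^{-10}$. Any edge weights can be replaced by polynomially many parallel edges, and a larger $\gamma$ absorbs the rounding error. We may assume that every edge accepts some labeling. Let $E_v$ be the set of edges at $v$, and let $d_v=|E_v|\ge1$.

Set $K=3/\epsilon$ and $h=2\lceil K\ln N/\ln\ln N\rceil$. We assume that $N$ is large, so that $1024<h\le\ln N$. An *item* is a pair $(e,\pi)$, where $\pi$ is a labeling accepted by the edge $e$. We write $\pi_v$ for the label it gives to the endpoint $v$. As in [5], we first construct a set system, and then identify the selected items with locations that receive no center.

**Two hash families.** For each vertex $v$ with $d_v>h^3$, choose a prime $\rho_v\in[d_v,2d_v]$ and identify $E_v$ with a subset of $\mathbb Z_{\rho_v}$. For $j\in\{1,2\}$, let $D_j=128h^j$, which is less than $\rho_v$. A *$j$-sample* is a set
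$$\{e\in E_v:(\alpha e+\alpha')\bmod\rho_v<D_j\},\qquad \alpha,\alpha'\in\mathbb Z_{\rho_v},\ \alpha\neq0.$$
There are at most $4N^2$ such samples, each of size at most $D_j$. For uniformly random $\alpha,\alpha'$, each edge is sampled with probability $\nu=D_j/\rho_v$, and each pair of distinct edges with probability at most $\nu^2$.

We also fix a family of at most $4N^2$ functions $g:\Sigma\to[2h]$ under which any two distinct labels collide with probability at most $1/(2h)$ [6].

**Conflict sets.** We create two kinds of sets of items.

1. For each edge, take the set of all its items.
2. For each $v$ with $d_v>h^3$, each $j\in\{1,2\}$, each $j$-sample $S$, each hash function $g$, each $J\subseteq[2h]$ of size $h/j$, and each map $\tau:J\to S$, take
$$\{(e,\pi):\ e\in E_v,\ g(\pi_v)\in J,\ e=\tau(g(\pi_v))\}.$$

There are at most $4^h$ choices of $J$ and at most $D_j^{h/j}\le(128h)^h$ choices of $\tau$. So there are at most $c:=33N^5(512h)^h$ conflict sets. We repeat sets until there are exactly $c$.

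Since $h\ln h=(2K+o(1))\ln N$, the construction takes polynomial time. For large $N$ we also have $\ln c\le(1+3/K)h\ln h$ and $\ln\ln c\ge\ln h$. Hence
$$(1-\epsilon)\frac{\ln c}{\ln\ln c}\le(1-\epsilon^2)h<h. \tag{10}$$

**Lemma D.1.** *If all edges can be satisfied, then some set of $|E|$ items meets every conflict set at most once.*

*Proof.* Take the items of a satisfying labeling, one per edge. This settles the first kind of set. In a set of the second kind, the label of $v$ determines the edge, and therefore the item. ∎

**Lemma D.2.** *If no labeling satisfies more than a $(\ln N)^{-10}$ fraction of the edges, then every set $T$ of $|E|$ items meets some conflict set at least $h$ times.*

*Proof.* We may assume that every edge has fewer than $h$ items in $T$. Call a label *popular* at $v$ if at least $d_v/h^3$ items of $T$ give that label to $v$. Each vertex has at most $h^4$ popular labels.

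Suppose that at least half of the items of $T$ use popular labels at both endpoints. These items lie on at least $|E|/(2h)$ edges. Choosing a popular label independently and uniformly at each vertex that has one would satisfy an expected fraction of at least $1/(2h^9)>(\ln N)^{-10}$ of the edges. This is a contradiction.

Since $\sum_vd_v=2|E|$, it follows that some vertex $v$ receives an unpopular label from more than $d_v/4$ items of $T$. In particular, $d_v>h^3$. Partition these items into *cells*, according to their edge and their label at $v$. Each cell has fewer than $h$ items. So either there are at least $d_v/8$ cells of size one, or there are at least $d_v/(8h)$ cells of size at least two. For some $j\in\{1,2\}$, we thus have a family $\mathcal Z$ of at least $d_v/(8h^{j-1})$ cells, each with at least $j$ items.

Draw a random $j$-sample, and let $Y$ count the cells of $\mathcal Z$ whose edge is sampled. Its mean is $\mu=\nu|\mathcal Z|\ge8h$. Every edge has fewer than $h$ cells, and the sampling indicators have nonpositive covariances, so $\operatorname{Var}Y\le h\mu$. By Chebyshev's inequality, $\Pr[Y<\mu/2]\le4h/\mu\le1/2$.

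At most $|\mathcal Z|d_v/h^3$ pairs of cells of $\mathcal Z$ share a label, and the cells of such a pair lie on different edges. The expected number of these pairs that are sampled is at most
$$\nu^2|\mathcal Z|d_v/h^3\le\mu D_j/h^3<\mu/8.$$
By Markov's inequality, this number reaches $\mu/4$ with probability less than $1/2$. So there is a sample $S$ whose cells carry at least $\mu/2-\mu/4\ge2h$ distinct labels.

Fix $2h$ of these labels. A random hash function has fewer than $h$ colliding pairs among them in expectation, so some $g$ maps them to at least $h$ values. Choose $h/j$ sampled cells with distinct hash values. Let $J$ be the set of these values, and let $\tau$ send each value to the edge of its cell. The corresponding conflict set contains all the chosen cells, and hence at least $h$ items of $T$. ∎

**Proof of Theorem 4.1.** Let $M\ge|E|$ be the number of items, and identify the items with the locations $1,\dots,M$ on the real line. For each conflict set, create a color with one point at each of its items. Add points at location $0$ until every color has exactly $M+h$ points. Every color then has at least $h$ points at $0$. Set all $z_a=1$ and $k=M+1-|E|$.

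In the satisfiable case, place centers at all locations except the items given by Lemma D.1. Each color has at most one point at positive distance from the centers, so $OPT=0$.

In the other case, any $k$ centers leave at least $|E|$ of the $M+1$ locations without a center. If $0$ is among them, every color has at least $h$ points at positive distance. If not, some color does, by Lemma D.2. By (10), the cost remains positive after $(1-\epsilon)\ln c/\ln\ln c$ points of each color are discarded. An algorithm with this violation and any finite ratio would therefore distinguish the two cases. ∎
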